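# STRETCHING GAPS CAN STABILISE ROTARY LOGITS IN MEAN SQUARE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training-free context extension changes the frequencies of a rotary head and keeps its weights. We determine how far the frequencies must move if, for every fixed query–key pair, the mean-square logit on the long window is to be controlled by the trained one. Suppose the spectrum has $R$ signed frequencies, the training length is $L$, and the coefficients are at most $\Gamma$ times the size of the trained logits. Put $m=\min\{R,\ln\Gamma\}$. Once $L$ is a large enough multiple of $Rm$, every spectrum splits into groups such that dividing the gaps inside each group by an integer $s$ reproduces the trained mean square on length $sL$, to any fixed accuracy. No frequency moves by more than $O(Rm/L)$. For $R$, $s$ and $\Gamma$ above a constant, there are spectra on which every stable rescaling needs a move of this order. For RoPE with a large number $\rho$ of planes per e-fold of frequency, $\ln\Gamma$ proportional to $\rho$, and $L$ between a large multiple of $\rho^2$ and the longest period, we find the asymptotically exact cutoff. It is fixed by an arithmetic–geometric mean. Interpolating the planes up to just above it amplifies logits by at most a constant, whereas for large $s$ any rescaling that keeps a plane just below it amplifies some logits exponentially in $\rho$. All results are worst case over fixed kernels.

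## 1 INTRODUCTION

A model with rotary position encoding (RoPE; Su et al., 2024) is usually taken beyond its training length by editing its list of frequencies. Position interpolation slows every plane (Chen et al., 2023), YaRN slows the planes that complete few turns (Peng et al., 2024), and LongRoPE searches for one factor per plane (Ding et al., 2024).

Anonymous (2026) found a different edit. They trained models on pairs of nearly equal frequencies, saw them collapse although every period was short, and removed most of the damage by shrinking only the gap within each pair. Their stability theorem covers spectra without close pairs, so it does not apply to this repair or to RoPE. On RoPE, their experiment on which planes to stretch went against their prediction. Behind both observations lies one question: *can every spectrum be stabilised by a small change of its frequencies, and which frequencies have to change?*

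For the mean square of the logits, and a window that is long compared with the number of frequencies, a change of order $1/L$ always suffices. The frequency list can be cut into short groups whose contributions are almost orthogonal on the training window. Each group is a carrier with a slow envelope. Slowing the envelopes and keeping the carriers replays the trained envelopes over the longer window.

The converse comes from cancellation. Some planes can carry a large coefficient that their neighbours cancel on every training offset. A stable rescaling has to keep such a plane next to those neighbours. For RoPE, the planes that can be hidden in this way are determined by a free-boundary problem, which we solve.

**Scope.** We study the logit of a fixed query–key pair as a function of the offset, uniformly over the weights. We make no claim about softmax outputs, depth or language-model loss, and we report no experiments.

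**Contributions.** Here $R$, $\Gamma$, $m$ and $\rho$ are as in the abstract.

- **A repair for every spectrum.** If $L\ge CRm/\delta^2$, one grouping, chosen without seeing the weights, preserves mean-square logits to accuracy $\delta$ at every integer extension factor. It moves frequencies by $O(Rm/(\delta L))$ (Theorem 1).
- **A matching lower bound.** For $R$, $s$ and $\Gamma$ above a constant and $L\ge Rm$, some spectra force a move of order $Rm/L$ on every rescaling of bounded amplification (Theorem 2).
- **The cutoff for RoPE.** For large $\rho$, $\Gamma=e^{\gamma\rho}$, and $L$ between $C\rho^2$ and the longest period, the cutoff is $\beta(\gamma)\rho$ turns per window, with $\beta$ explicit. Necessity holds against all rescalings (Theorem 3). For large constant $\Gamma$ the cutoff is $\rho$ turns, which is the beat rule of Anonymous (2026) (Proposition 1).

## 2 RELATED WORK

**Guarantees for context extension.** Chen et al. (2023) bound the deviation of an interpolated logit between neighbouring integer offsets in terms of its coefficients, when all frequencies are divided by $s$. Liu et al. (2024) locate the failure of RoPE in the planes that complete less than one turn. X. Wu et al. (2026) relate the success of interpolation to self-similarity of the data. Y. Wu et al. (2026) bound the moments of a high-frequency band of RoPE in terms of that band's coefficients. Theorem 3(i) needs a converse, which bounds those coefficients by the whole logit while the slow planes try to cancel them. We know of no earlier guarantee for rescaling an arbitrary spectrum, and of no lower bound on logit amplification that covers all rescalings.

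**Beats.** Anonymous (2026) use the large sieve to show that the window determines a kernel stably when all gaps exceed about $1/L$. They also show that one smaller gap makes the problem ill-conditioned. The kernel model, the stretching of pairs and the beat rule are theirs.

**Clustered exponentials.** Batenkov et al. (2021) prove that separated clusters of width $O(1/L)$ are nearly orthogonal, with constants that depend on the cluster sizes. Li (2023) gives multiscale bounds on the conditioning of Fourier matrices, and Zhang (2026) bounds the extrapolation of sparse Fourier sums with unchanged frequencies. Our groups are found in an arbitrary node set, may be much wider than $1/L$, and come with absolute constants.

**Tools we borrow.** Lemma 1 is a discrete form of inequalities of Turán, Erdélyi and Lubinsky (see Erdélyi, 2016). Lemma 2 uses the Takenaka–Malmquist basis (Walsh, 1935). Proposition 1 reflects the critical density for interpolation (Landau, 1967). The potential in Lemma 4 is a constrained equilibrium of the kind studied by Rakhmanov (1996) and Dragnev & Saff (1997). Building an entire function from a prescribed density of zeros is classical (Levin, 1996).

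## 3 KERNELS, RESCALINGS AND AMPLIFICATION

**Kernels.** Write $e(x)=e^{2\pi ix}$, and $\|x\|$ for the distance from $x$ to $\mathbb Z$. A head with frequencies $f_j$, in cycles per token, has *node set* $\Xi=\{\pm f_j\}\subset\mathbb T=\mathbb R/\mathbb Z$, of size $R$. The logit of a fixed query–key pair at offset $\Delta$ is a *kernel*
$$p(\Delta)=\sum_{\xi\in\Xi}a_\xi\, e(\xi\Delta).$$
For a length $N$ and a *weight budget* $\Gamma\in[e,\infty]$, put
$$\|p\|_N^2=\frac1N\sum_{\Delta=0}^{N-1}|p(\Delta)|^2,\qquad \|p\|_{N,\Gamma}^2=\|p\|_N^2+\frac{\|a\|_1^2}{\Gamma^2},\qquad m=\min\{R,\ln\Gamma\}.$$
The two norms agree within a factor $\sqrt2$ whenever $\|a\|_1\le\Gamma\|p\|_N$. The choice $\Gamma=\infty$ puts no restriction on the weights.

**Rescalings.** A *rescaling* is any odd map $T:\Xi\to\mathbb T$. It turns $p$ into $p^T(\Delta)=\sum_\xi a_\xi e(T(\xi)\Delta)$. Its *displacement* is $\max_\xi\|T(\xi)-\xi\|$. Given the training length $L$ and an integer extension factor $s\ge1$, its *amplification* $A(T)$ is the least $A$ such that
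$$\|p^T\|_{sL}\le A\,\|p\|_{L,\Gamma}\quad\text{for all }a.$$
By linearity, $A(T)$ also controls how far two kernels that nearly agree in training can drift apart after extension. We allow complex kernels. Splitting into real and imaginary parts shows that restricting to real ones changes $A(T)$ by at most a factor $\sqrt2$.

**Gap stretches.** Split $\Xi$ symmetrically into groups that lie in disjoint short arcs. The *gap stretch* sends $\xi$ to $\xi^\circ+(\xi-\xi^\circ)/s$, where $\xi^\circ$ is the median of its group. For a group of even size, the median is the midpoint of the two middle nodes. Every beat inside a group becomes $s$ times longer, and a node that is alone in its group does not move.

## 4 THEORY: HOW FAR THE FREQUENCIES MUST MOVE

Appendix A lists the notation and Appendix B contains the proofs.

**Theorem 1 (Every spectrum has a stable gap stretch).** *There is an absolute constant $C$ with the following property. Let $0<\delta<1$ and $L\ge CRm/\delta^2$. Every node set of size $R$ splits into groups, each inside an arc of length at most $d=CRm/(\delta L)$, such that for every integer $s\ge1$ the gap stretch $T$ satisfies, for every kernel,*
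$$\Big|\,\|p^T\|_{sL}^2-\|p\|_L^2\,\Big|\le\delta\,\|p\|_{L,\Gamma}^2 .$$
*Moreover $|p^T(\Delta)-p(\Delta)|\le C\,d\,\Delta\sqrt{Rm}\;\|p\|_{L,\Gamma}$ for $0\le\Delta\le L/2$.*

The first inequality is two-sided: the repair neither inflates a trained signal nor erases one. The second says that logits at short offsets are almost unchanged when $L$ is large. Neither bound depends on $s$ or on the smallest gap. By comparison, position interpolation moves the fast frequencies by an amount that does not shrink with $L$.

**Theorem 2 (No rescaling does better on all spectra).** *For every $A\ge1$ there are $c,C>0$ such that the following holds whenever $R\ge8$, $\Gamma\ge C$ and $L\ge Rm$. There is a node set of size at most $R$ for which, at every $s\ge C$, each rescaling with $A(T)\le A$ has displacement at least $cRm/L$.*

In the common range of the two theorems, the worst-case displacement needed for a fixed amplification $A>1$ is therefore
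$$\Theta\!\left(\frac{R\,\min\{R,\ln\Gamma\}}{L}\right).$$
Counting gaps below $1/L$ would suggest $R/L$. The extra factor arises because offset $0$ is an endpoint of a causal window. There, two clusters of $k$ nodes can cancel each other across a gap of order $k^2/L$, although for large $k$ every beat between the clusters is resolved.

## 5 WHICH ROPE PLANES MUST BE STRETCHED

RoPE with $M$ planes and base $b$ has $f_j=(2\pi)^{-1}e^{-(j-1)/\rho}$, where $\rho=M/\ln b$. Plane $j$ makes $Lf_j$ *turns* in training. The period rule puts the cutoff at one turn. The beat rule puts it at $1/(1-e^{-1/\rho})\sim\rho$ turns.

For $\beta>1$, define $\alpha\in(0,1)$ by
$$\operatorname{AGM}(\alpha,\beta)=1,$$
where AGM is the arithmetic–geometric mean, and set
$$\gamma=2\int_\alpha^\beta\!\!\int_0^\infty\frac{1}{x^2+y^2}\sqrt{\frac{(x^2-\alpha^2)(\beta^2-x^2)}{(y^2+\alpha^2)(y^2+\beta^2)}}\;dy\,dx.\tag{1}$$
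Lemma 4 shows that $\beta\mapsto\gamma$ is an increasing bijection from $(1,\infty)$ to $(0,\infty)$. Its inverse satisfies $\beta(\gamma)-1\sim\sqrt{2\gamma}/\pi$ as $\gamma\to0$.

**Theorem 3 (The cutoff for RoPE).** *Fix $\gamma>0$ and $0<\varepsilon<1$. There are $c,C>0$, depending only on these, such that the following holds. Let $\rho\ge C$, $C\rho^2\le L\le1/f_M$, $\Gamma=e^{\gamma\rho}$ and $\kappa=\beta(\gamma)\rho$, and let $s\ge1$ be an integer.*

*(i) Dividing by $s$ the frequencies with at most $(1+\varepsilon)\kappa$ turns, and keeping the rest, has amplification at most $C$.*

*(ii) Every rescaling with $A(T)\le e^{c\rho}$ satisfies $\|2T(f_j)\|\le C\rho/(sL)$ for every plane with at most $(1-\varepsilon)\kappa$ turns.*

Part (ii) says that, up to a sign $(-1)^\Delta$, every plane below the cutoff may make only $O(\rho)$ turns over the whole extended window. A rule that lowers frequencies must therefore slow the planes near the cutoff by a factor of order $s$. Nothing is assumed about the form of $T$, so the statement covers factors found by search.

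In particular, take any rule that keeps all planes above a fixed number of turns, such as the period rule or YaRN's ramp with fixed thresholds. Its amplification exceeds $e^{c\rho}$ once $\rho$ and $s$ are large, because it keeps a plane with between $\rho/4$ and $\rho/2$ turns.

The obstruction below $\rho$ turns does not need exponentially large weights.

**Proposition 1 (A constant budget already forces the beat rule).** *For every $A\ge1$ and $0<\varepsilon<1$ there is $C$ such that the following holds when $\rho\ge C$, $\Gamma\ge C$ and $C\rho^2\le L\le1/f_M$. Every rescaling with $A(T)\le A$ satisfies $\|2T(f_j)\|\le C\rho/(sL)$ for every plane with at most $(1-\varepsilon)\rho$ turns.*

Amplification is nondecreasing in $\Gamma$, so Theorem 3(i) with small $\gamma$ supplies the converse. Thus the beat rule is the asymptotically exact cutoff when $1\ll\Gamma\le e^{o(\rho)}$, and it is too low when $\ln\Gamma$ is proportional to $\rho$.

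## 6 DISCUSSION AND CONCLUSION

**What changes.** Stretching gaps was introduced as an intervention on one artificial family of spectra. Theorems 1 and 2 show that it is a general method with optimal worst-case displacement. On RoPE, it becomes interpolation of the slow planes, and Theorem 3 locates the cutoff that a guarantee for all weights requires.

**Limitations.** Control of the mean square does not rule out isolated large logits, aliases or the dilution of attention. Our constants are not optimised. Theorem 3 is asymptotic in $\rho$, while common heads have $\rho$ between about 3 and 7. The lower bounds use adversarial kernels that training need not produce. They are therefore compatible with the finding of Anonymous (2026) that the period rule gave the lower loss in their trained RoPE models.

**Conclusion.** For fixed kernels and long enough training windows, the mean-square instability caused by unresolved beats can be removed after training, for any spectrum and without access to the weights. How close trained heads come to the kernels that make this repair necessary remains an empirical question.

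## A NOTATION

| symbol | meaning |
|---|---|
| $L$, $s$, $N$ | training length; extension factor; a window length |
| $\Xi$, $R$, $a$ | node set; its size; kernel coefficients |
| $\Gamma$, $m$ | weight budget; $\min\{R,\ln\Gamma\}$ |
| $T$, $A(T)$ | rescaling; its amplification |
| $\rho$, $\kappa$ | RoPE planes per e-fold; cutoff in turns |
| $\alpha,\beta,\gamma$ | parameters of equation 1 |
| $c,C$ | positive constants that may change from line to line |

## B PROOFS

### B.1 Damped norms and the repair

Constants in this subsection are absolute. Fix $N\ge\max\{3,R\}$ and put $\eta=15m/N$ and $r=e^{-\eta}$. Define the shift and the damped norm by
$$Ef(t)=f(t+1),\qquad [f]^2=\sum_{t\ge0}r^{2t}|f(t)|^2.$$
For an integer $0\le H\le\lceil N/2\rceil$, let $w_H(t)=1$ on $[0,H]$ and $w_H(t)=r^{2(t-H)}$ for $t>H$. Summing a geometric series gives
$$\sum_{t\ge0}w_H|f|^2=[f]^2+(1-r^2)\sum_{u=1}^H[E^uf]^2,\qquad \sum_{0\le t<H}|f|^2=\sum_{t\ge0}w_H|f|^2-[E^Hf]^2.\tag{2}$$
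Also $[E^uf]^2\le\sum w_H|f|^2$ for $0\le u\le H$.

We always treat the window in two halves: the first $\lceil N/2\rceil$ values of a kernel $q$, and the first $\lfloor N/2\rfloor$ values of $\overline{q(N-1-t)}$. The latter kernel has the same nodes and coefficient moduli as $q$.

**Lemma 1 (Damped norms and the window).** *Let $q$ be a kernel with $k\le R$ nodes.*

*(a) $\sum w_H|q|^2\le2N\|q\|_{N,\Gamma}^2$.*

*(b) $|q(0)|^2\le2\eta k[q]^2\le60\,km\,\|q\|_{N,\Gamma}^2$.*

*(c) Suppose the nodes lie in $[-d,d]$ with $\eta R\le d\le1/20$, and read $q$ as a function on $\mathbb R$. For $|\theta|\le1$,*
$$[q(\cdot+\theta)-q]\le Cd\,[q],\qquad\|q(\cdot+\theta)-q\|_N\le Cd\,\|q\|_{N,\Gamma}.$$

*Proof.* (a) It suffices to bound the sum over $t\ge N$ by $N\|q\|_{N,\Gamma}^2$. There $w_H(t)\le r^{2t/3}=e^{-10mt/N}$. If $m=\ln\Gamma$, this sum is at most $N\|a\|_1^2\sum_{n\ge1}\Gamma^{-10n}\le N\|a\|_1^2/\Gamma^2$.

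If $m=R$, let $h=\lfloor N/R\rfloor\ge N/(2R)$, and write $t=t_0+nh$ with $0\le t_0<h$ and $n\ge R$. Interpolate $z^n$ at the points $e(h\xi)$, repeated if necessary to make $R$ points. By Newton's formula, the coefficients $c_l$ of the interpolant satisfy
$$\sum_{l<R}|c_l|\le\sum_{l<R}\binom nl2^l\le(2en/R)^R\le e^{2n}.$$
We have $q(t)=\sum_{l<R}c_l\,q(t_0+lh)$ and $w_H(t)\le e^{-5n}$. Summing over $t_0$ and $n$ gives at most $\sum_{n\ge1}e^{-n}N\|q\|_N^2$.

(b) Work in the $k$-dimensional space of kernels on these nodes, with norm $[\cdot]$. Since $[f]^2-[rEf]^2=|f(0)|^2$, all singular values of $rE$ but one equal $1$. The remaining one equals $|\det rE|=r^k$. Hence $|q(0)|^2\le(1-r^{2k})[q]^2$, and (a) gives the second inequality.

(c) In a Schur form of $rE$, the strictly triangular part has squared Frobenius norm $k-1+r^{2k}-kr^2\le2\eta^2k^2$. Thus $\|E-I\|\le2\pi d+\sqrt2\,\eta R/r\le8d$. The binomial series for $E^\theta$ converges and acts on each $e(\xi t)$ as the shift by $\theta$. It gives $\|E^\theta-I\|\le Cd$, which is the first claim. For the second, insert this in the first identity of (2) and use (a), with $-\theta$ in place of $\theta$ on the reflected half. □

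**Lemma 2 (Sparse cuts give almost orthogonal groups).** *Cut the circle into two or more arcs, each of length at least $2R/\mu$. Let $p=\sum_ip_i$ have at most $R$ nodes, those of $p_i$ lying in the $i$-th arc. Suppose that, for each $i$ and each endpoint of that arc, the $l$-th nearest node of $p_i$ is at distance at least $l/\mu$ for every $l$. If $m\mu/N\le c$, then*
$$\Big|\|p\|_N^2-\sum_i\|p_i\|_N^2\Big|\le C\,\frac{m\mu}N\sum_i\|p_i\|_{N,\Gamma}^2.$$

*Proof.* The transform $f\mapsto\sum_{t\ge0}r^tf(t)e(-t\zeta)$ is an isometry from the norm $[\cdot]$ into $L^2[0,1]$. For a group with nodes $\xi_1,\xi_2,\dots$, the image has the Takenaka–Malmquist orthonormal basis
$$\varphi_j(\zeta)=\frac{\sqrt{1-r^2}}{1-re(\xi_j-\zeta)}\prod_{l<j}\frac{e(\xi_l-\zeta)-r}{1-re(\xi_l-\zeta)}.$$
Let $\tilde\varphi_k$ belong to the basis of another group, and put $\eta'=\eta/2\pi$. The function $\Phi(\zeta)=\varphi_j(\zeta)\overline{\tilde\varphi_k(\bar\zeta)}$ is meromorphic and 1-periodic, and it decays exponentially as $|\operatorname{Im}\zeta|\to\infty$. Its poles lie at height $\eta'$ above nodes of the first group and at depth $\eta'$ below nodes of the second. By the residue theorem, $\langle\varphi_j,\tilde\varphi_k\rangle$ is the integral of $\Phi$ along two oppositely oriented vertical lines that separate the groups on the circle.

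On each side, place the line at the common endpoint of the two arcs if there is one. Otherwise place it at the midpoint of an arc between them, at distance at least $R/\mu$ from both groups. In both cases the $l$-th nearest node of either group is at distance at least $l/\mu$ from the line.

For a node at distance $D$ from the line, put
$$g(y)=(\sin^2\pi D+\sinh^2\pi y)^{1/2}\ge2\sqrt{D^2+y^2}.$$
At height $y$, the factor of this node in the product has modulus $g(y+\eta')/g(y-\eta')$. We have $|g'/g|\le C(1+|y|/(D^2+y^2))$, and the sum of this bound over a group is at most $C(R+\mu)\le C\mu$. So the products are at most $e^{C\eta\mu}\le C$. The leading denominator of $\varphi_j$ has modulus $2\sqrt r\,e^{\pi y}g(y-\eta')$, and the factors $e^{\pm\pi y}$ cancel in $\Phi$. Since $\eta'\le D$, on the line we obtain
$$|\Phi|\le\frac{C\eta}{(D_j+|y|)(D_k+|y|)}.$$

Now consider the Gram matrix of the union of all the bases. A midpoint line contributes at most $C\eta\mu/R$ to an entry, so these contributions have total operator norm at most $C\eta\mu$. At a common endpoint, relabel both bases in order of distance from it. The contributions are then at most $C\eta\mu K_{jk}$, where
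$$K_{jk}=\int_0^\infty\frac{dy}{(j+y)(k+y)}.$$
Schur's test with weights $k^{-1/2}$ gives $\|K\|\le\pi^2$, and each arc has only two endpoints. Hence the Gram matrix is within $C\eta\mu$ of the identity. For every $u$ this yields
$$\Big|[E^up]^2-\sum_i[E^up_i]^2\Big|\le C\eta\mu\sum_i[E^up_i]^2.$$
Apply (2) and Lemma 1(a) on both halves of the window. □

**Proof of Theorem 1.** Let $C_1$ be a large constant. Choose $\ell=1/(2n)$, with $n$ an integer, between $C_1Rm/(\delta L)$ and twice that. If the constant in the theorem is large enough, then $\ell\le\delta/C_1$. Put $\mu_0=25R/\ell$.

Call a point *crowded* if, for some $l\ge1$, the open arc of radius $l/\mu_0$ around it contains at least $l$ nodes. By the Vitali covering lemma, the crowded points have measure at most $6R/\mu_0<\ell/4$. For $0\le i<n$, choose an uncrowded point within $\ell/8$ of $(i+\frac12)\ell$. Cut the circle at these points and at their negatives. The arcs have lengths in $[3\ell/4,5\ell/4]$ and define the groups.

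The median of a group of $k$ nodes is at distance at least $k/(2\mu_0)$ from both endpoints. After the stretch, the $l$-th nearest node to an endpoint is therefore at distance at least $l/(2\mu_0)$. So Lemma 2 applies with $\mu=2\mu_0$, both to $p$ at length $L$ and to $p^T$ at length $sL$. In both cases $m\mu/N\le50\delta/C_1$.

Write $p_i(t)=e(\xi_i^\circ t)q_i(t)$, where the nodes of $q_i$ lie in $[-5\ell/4,5\ell/4]$. Then $|p_i^T(\Delta)|=|q_i(\Delta/s)|$, so
$$\|p_i^T\|_{sL}^2=\frac1s\sum_{v=0}^{s-1}\|q_i(\cdot+v/s)\|_L^2.$$
By Lemma 1(c), this differs from $\|p_i\|_L^2$ by at most $C\ell\|p_i\|_{L,\Gamma}^2$. The three comparisons together bound $|\|p^T\|_{sL}^2-\|p\|_L^2|$ by $(C\delta/C_1)\sum_i\|p_i\|_{L,\Gamma}^2$. Lemma 2 also gives $\sum_i\|p_i\|_{L,\Gamma}^2\le2\|p\|_{L,\Gamma}^2$. This proves the first claim.

For an integer $0\le t\le L/2$ and $|\theta|\le1$, parts (b), (c) and (a) of Lemma 1 give
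$$|q_i(t+\theta)-q_i(t)|\le C\ell\sqrt{k_im}\,\|p_i\|_{L,\Gamma},$$
where $k_i$ is the size of the group. At most $2\Delta$ such steps join $\Delta/s$ to $\Delta$. Summing over $i$ by Cauchy–Schwarz proves the second claim. □

### B.2 Hidden nodes and the lower bound

From now on $N=sL$.

**Lemma 3 (A hidden node must stay near the nodes that hide it).** *Let $p$ be supported on $Y\cup\{\xi_0\}$, where $Y$ is nonempty and $\xi_0\notin Y$. If $|a_{\xi_0}|>\sqrt2\,A(T)\|p\|_{L,\Gamma}$, then $T(\xi_0)$ is at distance less than $2|Y|/N$ from $T(Y)$.*

*Proof.* Suppose not. For $\xi\in Y$ let $D=\|T(\xi)-T(\xi_0)\|$. The convex hull of the points $e(n(T(\xi)-T(\xi_0)))$, for $0\le n\le\lceil1/(2D)\rceil$, contains $0$. Also $\lceil1/(2D)\rceil\le1/D\le N/(2|Y|)$.

Convolving the corresponding probability vectors over $\xi\in Y$ gives a probability vector $\nu$ on $[0,N/2]$ with
$$\Big|\sum_n\nu_n\,e(-nT(\xi_0))\,p^T(n+u)\Big|=|a_{\xi_0}|\quad\text{for every }u.$$
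Apply Jensen's inequality and average over $0\le u<\lceil N/2\rceil$. This gives $|a_{\xi_0}|^2\le2\|p^T\|_N^2$, a contradiction. □

**Proof of Theorem 2.** Let $\epsilon=c_0/A$ with $c_0$ a small absolute constant, and assume $\Gamma\ge(4/\epsilon)^2$. Let $k=4n-3$ be the largest integer of this form with $k\le R/8$ and $(4/\epsilon)^{2k}\le\Gamma$. Then $c(A)m\le k\le m$. Put $J=\lfloor R/(2k)\rfloor\ge4$, and take the clusters
$$\{\epsilon(ik^2+l)/L:\ |l|\le(k-1)/2\},\qquad1\le i\le J,$$
together with their negatives. These clusters are disjoint and lie in $(0,\epsilon]$. Let $A(T)\le A$.

The difference of two neighbouring exponentials in a cluster has norm $\|\cdot\|_{L,\Gamma}\le C\epsilon$. By Lemma 3, each cluster is mapped into an arc of length $2k/N$.

Define a polynomial $P$ of degree $2(n-1)$ by $P(\sin^2\phi)=(\sin n\phi/(n\sin\phi))^4$, and put
$$q(t)=P\Big(\frac{\sin2\pi\epsilon t}{\sin2\pi\epsilon}\Big).$$
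For $0\le t\le1$ the argument of $P$ lies in $[t,1]$. So $q(0)=1$ and $|q(t)|\le\min\{1,(n^2t)^{-2}\}$. Since $|P|\le1$ on $[0,1]$, its coefficients have absolute sum at most $6^{\deg P}$. Those of $q$ therefore have absolute sum at most $(2/\epsilon)^k$.

With $t=\Delta/L$, the kernel $p=e(i\epsilon k^2t)\,q(t)\,(1-e(\epsilon k^2t))$, where $i$ is the cluster index, is supported on clusters $i$ and $i+1$. It satisfies $|p|\le2\pi\epsilon k^2t\min\{1,(n^2t)^{-2}\}$. As $L\ge n^2$, summation gives $\|p\|_{L,\Gamma}\le C\epsilon/k$.

Suppose the image arcs of these two clusters are at distance $D\ge C_2k^2/N$, for a large absolute constant $C_2$. Cut the circle midway between them on both sides. Apply Lemma 2 with $2k$ nodes, infinite budget and $\mu=4k/D$. Each of the two parts of $p^T$ has modulus $1$ at offset $0$, so Lemma 1(b) gives $\|p^T\|_N\ge c/k$. For small $c_0$ this contradicts $A(T)\le A$.

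Hence the centres of clusters $1$ and $J$ have images within $C(J-1)k^2/N$ of each other. The centres themselves are $\epsilon(J-1)k^2/L$ apart. For $s\ge2C/\epsilon$, one of them moves by at least $\epsilon(J-1)k^2/(4L)\ge c(A)Rm/L$. □

### B.3 The free boundary for RoPE

**Lemma 4 (An explicit potential).** *Let $\beta>1$, with $\alpha$ and $\gamma$ as in equation 1. There is a bounded analytic function $\psi$ on the upper half-plane, continuous up to $\mathbb R$, with $\psi(z)=1+O(|z|^{-2})$ at infinity and the following properties. Put $U(z)=\pi\operatorname{Im}\int_\beta^z\psi$ and $\sigma=\operatorname{Re}\psi|_{\mathbb R}$. Then $U$ and $\sigma$ are even on $\mathbb R$, and*
$$\begin{array}{lll}U=-\gamma,&0\le\sigma\le1/|x|&\text{for }|x|\le\alpha,\\ -\gamma\le U\le0,&\sigma=1/|x|&\text{for }\alpha\le|x|\le\beta,\\ U=0,&\sigma\ge1/|x|&\text{for }|x|\ge\beta.\end{array}$$
*Moreover $\gamma$ increases strictly and continuously from $0$ to $\infty$ with $\beta$, and $\gamma\sim\pi^2(\beta-1)^2/2$ as $\beta\downarrow1$.*

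*Proof.* Let $Q(\zeta)=\sqrt{(\zeta-\alpha^2)(\zeta-\beta^2)}$ be the branch off $[\alpha^2,\beta^2]$ with $Q(\zeta)\sim\zeta$, and put $D(y)=-Q(-y^2)>0$. Define
$$\psi(z)=\frac{Q(z^2)}\pi\int_{\alpha^2}^{\beta^2}\frac{v^{-1/2}\,dv}{(z^2-v)\,|Q(v)|}.$$
This function is even and analytic off $\pm[\alpha,\beta]$, including at infinity. It is real on both axes away from these two intervals. We use the identities
$$v^{-1/2}=\frac2\pi\int_0^\infty\frac{dy}{v+y^2},\qquad\frac1\pi\int_{\alpha^2}^{\beta^2}\frac{dv}{(\zeta-v)|Q(v)|}=\frac1{Q(\zeta)}.$$
With Gauss's integral for the AGM, they give $\psi(\infty)=\frac2\pi\int_0^\infty dy/D(y)=1/\operatorname{AGM}(\alpha,\beta)=1$. For $\operatorname{Re}z>0$, partial fractions give
$$\psi(z)=\frac2\pi\int_0^\infty\frac{1+Q(z^2)/D(y)}{z^2+y^2}\,dy=\frac1z+\frac{2Q(z^2)}\pi\int_0^\infty\frac{dy}{(z^2+y^2)D(y)}.$$
The last expression shows that $\psi$ stays bounded and continuous up to the two intervals.

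The boundary value of $Q(x^2)$ is positive for $x>\beta$, equals $i|Q|$ for $\alpha<x<\beta$, and lies in $[-\alpha\beta,0]$ for $0<x<\alpha$. Since $D\ge\alpha\beta$, this gives the three statements about $\sigma$. Since $\partial_xU=\pi\operatorname{Im}\psi$, and equation 1 is $\pi\int_\alpha^\beta\operatorname{Im}\psi$, it also gives those about $U$.

If $\beta_1<\beta_2$, then $\alpha_2<\alpha_1$. The function $\operatorname{Im}(\psi_2-\psi_1)$ is bounded and harmonic on the first quadrant, and it is nonnegative on the boundary outside $(\alpha_1,\beta_1)$. On that interval $\operatorname{Re}(\psi_2-\psi_1)=0$, so the function extends harmonically across it by even reflection. By the minimum principle it is nonnegative. As $\operatorname{Im}\psi_2>0$ on $(\beta_1,\beta_2)$, we get $\gamma_1<\gamma_2$.

Continuity is clear from equation 1. For $2\alpha\le x\le\beta/2$, the range $y\le x$ contributes at least $3/(32x)$ to the inner integral, so $\gamma\to\infty$ as $\beta\to\infty$. As $\beta\downarrow1$ we have $1-\alpha\sim\beta-1$, and equation 1 is asymptotic to
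$$2\int_0^\infty\frac{dy}{(1+y^2)^2}\int_\alpha^\beta2\sqrt{(x-\alpha)(\beta-x)}\,dx\sim\frac{\pi^2}2(\beta-1)^2.\qquad\square$$

**From the potential to an entire function.** Constants may now depend on $\gamma$ and $\varepsilon$, and $\rho$ is large. Put $u(z)=\rho\,U(z/\rho)$ and extend it by $u(\bar z)=u(z)$. This function is $C$-Lipschitz, and $u(z)=\pi|\operatorname{Im}z|+O(\rho)$.

Call a symmetric multiset $Z\subset\mathbb R\setminus\{0\}$ *adapted* if its count in every bounded interval $I$ is within $C$ of $\int_I\sigma(x/\rho)\,dx$. It then has $O(1)$ points in each unit interval. Let
$$S(z)=\prod_{\lambda\in Z,\ \lambda>0}(1-z^2/\lambda^2),\qquad h=\ln|S|-u.$$
The Schwarz formula for $\psi-1$ shows that, for $\operatorname{Im}z>0$,
$$(\partial_x-i\partial_y)u=-i\pi\psi(z/\rho)=\mathrm{p.v.}\!\int\frac{\sigma(x/\rho)}{z-x}\,dx.$$
Subtract this from $S'/S=\mathrm{p.v.}\sum_\lambda(z-\lambda)^{-1}$ and integrate by parts. Since $Z$ is adapted, $|\nabla h|\le C\int|z-x|^{-2}dx\le C/\operatorname{Im}z$. Therefore
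$$|h(z)-h(z')|\le C\ln(2+|z-z'|)\qquad\text{when }|\operatorname{Im}z|,|\operatorname{Im}z'|\ge1.\tag{3}$$
The modulus $|S(x+iy)|$ increases with $|y|$, and this remains true after finitely many zeros are divided out.

**Units.** We measure nodes in turns, $x=L\xi$, so $|x|\le L/2\pi$. Putting $t=\Delta/L-\frac12$ changes only the phases of the coefficients, and places the window inside $|t|\le\frac12$. The *$\theta$-grid* is $\{\pm\theta Lf_1e^{k/\rho}:k\in\mathbb Z\}$. It has density $\rho/|x|$ and contains $\theta$ times every node. Since $Lf_M\le1$, each of its points with $\theta\le|\lambda|\le\theta L/2\pi$ is $\theta$ times a node. We write $\operatorname{sinc}z=\sin z/z$.

### B.4 Sufficiency of the cutoff

**Proof of Theorem 3(i).** Call a node *fast* if $|x|>(1+\varepsilon)\kappa$, and *slow* otherwise. Fast nodes are at least $1/2$ apart. The main step is the bound
$$\|a_{\rm fast}\|_2\le C\|p\|_{L,\Gamma}.\tag{4}$$

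*Interpolating functions.* Let $\theta=1/(1+\varepsilon)$. Form $Z$ from the $\theta$-grid points with $|\lambda|>\alpha\rho$, together with extra points placed symmetrically at unit quantiles of the density
$$\sigma(x/\rho)-(\rho/|x|)\mathbf 1_{|x|>\alpha\rho}.$$
This density is nonnegative by Lemma 4, and $Z$ is adapted.

Fix a fast node $x_0$ and put $\lambda_0=\theta x_0$, so that $u(\lambda_0)=0$. Obtain $S_0$ from $S$ by dividing out the grid zero $\lambda_0$ and the $O(1)$ extra zeros within distance $1$ of it. The remaining zeros are at distance at least $1/2$ from $\lambda_0$, so
$$\Big|\frac{S_0(\lambda_0+i)}{S_0(\lambda_0)}\Big|^2=\prod_\lambda\big(1+(\lambda-\lambda_0)^{-2}\big)\le C.$$
Thus $|S_0(\lambda_0)|\ge c|S(\lambda_0+i)|$, while $|S_0(x)|\le|S(x+i)|$ for real $x$. By (3),
$$|S_0(x)/S_0(\lambda_0)|\le C(2+|x-\lambda_0|)^{C}e^{u(x)}.$$

Let $\delta=\pi(1-\theta)/3$ and $n=\lceil\ln\Gamma\rceil$, and let $k$ be a large constant integer. Define
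$$F_{x_0}(x)=\frac{S_0(\theta x)}{S_0(\lambda_0)}\operatorname{sinc}^k\!\Big(\frac{\delta(x-x_0)}k\Big)\operatorname{sinc}^n\!\Big(\frac{\delta(x-x_0)}n\Big).$$
This entire function has exponential type at most $\pi\theta+2\delta<\pi$. It equals $1$ at $x_0$ and vanishes at all other nodes with $|\theta x|>\alpha\rho$. On $\mathbb R$,
$$|F_{x_0}(x)|\le C(1+|x-x_0|)^{-2}.$$
This bound gains a factor $1/\Gamma$ when $|\theta x|\le\alpha\rho$, because there $e^{u(\theta x)}=1/\Gamma$. It gains the same factor when $|x-x_0|\ge L/2$, because of the last sinc power.

*Passing to integer offsets.* By the Paley–Wiener theorem and Poisson summation, the function $\Phi_{x_0}(x)=\sum_{j\in\mathbb Z}(-1)^{jL}F_{x_0}(x+jL)$ is a combination of the functions $e(x(\Delta/L-\frac12))$ with $0\le\Delta<L$. The decay bound gives $\sum_{x_0}|\Phi_{x_0}|\le C$ and $\int_0^L|\Phi_{x_0}|\le C$.

Put $v_{x_0}=\overline{a_{x_0}e(x_0/2)}$ for fast $x_0$, and write
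$$\Phi(x)=\sum_{x_0}v_{x_0}\Phi_{x_0}(x)=\frac{e(-x/2)}L\sum_{\Delta<L}g_\Delta\,e(x\Delta/L).$$
Parseval and Cauchy–Schwarz give $L^{-1}\sum|g_\Delta|^2=\int_0^L|\Phi|^2\le C\|v\|_2^2$. At a node $x$, the value $\Phi(x)$ is within $C\|v\|_2/\Gamma$ of $v_x$ if $x$ is fast, and of $0$ if $x$ is slow. Also
$$\sum_xa_x\,e(x/2)\,\Phi(x)=\frac1L\sum_{\Delta<L}g_\Delta\,p(\Delta).$$
Hence $\|v\|_2^2\le C\|v\|_2(\|p\|_L+\|a\|_1/\Gamma)$, which is (4).

*The two parts of the kernel.* For nodes at mutual distance at least $D$ on $\mathbb T$, the large sieve states that $\sum_{\Delta<N'}|q(\Delta)|^2\le(N'+1/D)\|a\|_2^2$ (Montgomery & Vaughan, 1974). So $\|p_{\rm fast}\|_{N'}^2\le3\|a_{\rm fast}\|_2^2$ for every $N'\ge L$. In particular $\|p_{\rm slow}\|_L\le C\|p\|_{L,\Gamma}$.

On $0\le t\le1$, the function $p_{\rm slow}(Lt)$ is within $\|a\|_1/\Gamma$ of a Taylor polynomial $P$ of degree $O(\rho)$. Markov's inequality in $L^2[0,1]$ states that $\|P'\|\le C(\deg P)^2\|P\|$ (Hille et al., 1937). It gives
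$$\Big|\frac1{N'}\sum_{\Delta<N'}|P(\Delta/N')|^2-\int_0^1|P|^2\Big|\le\frac2{N'}\int_0^1|PP'|\le\frac12\int_0^1|P|^2$$
for all $N'\ge L\ge C\rho^2$. Taking $N'=L$ and $N'=sL$ shows that $\|p_{\rm slow}(\cdot/s)\|_{sL}\le C\|p\|_{L,\Gamma}$. Since $p^T=p_{\rm fast}+p_{\rm slow}(\cdot/s)$, the proof is complete. □

### B.5 Necessity of the cutoff

Here $T(x)$ denotes the image in $\mathbb T$ of the node with $x$ turns.

**Lemma 5 (The slowest nodes stay together).** *Let $200\le n\le\rho/10$ be an integer, and let $X=n/100$. If $\Gamma\ge e^{6n}$ and $A(T)\le e^n/5$, then the images of the nodes in $[-X,X]$ have diameter at most $4n/N$.*

*Proof.* Split $[X/2,X]$ into $4n$ intervals of length $1/800$. Each contains a node. Choose a set $Y_0$ of $2n-1$ nodes from alternate intervals.

Take a node $x_0\in[-X,X]$ and any $n$-element set $Y\subset Y_0\setminus\{x_0\}$. Subtract from $e(x_0t)$ its Lagrange interpolant, in the frequency variable, on $Y$. For $|t|\le\frac12$ the remainder is at most $(2\pi X)^n/n!\le e^{-n}$. The Lagrange weights have absolute sum at most
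$$\sum_{l<n}\frac{(1600X)^{n-1}}{l!\,(n-1-l)!}=\frac{(32n)^{n-1}}{(n-1)!}\le e^{5n}.$$
The remainder is thus a kernel with $a_{x_0}=1$ and $\|p\|_{L,\Gamma}\le\sqrt5\,e^{-n}$.

By Lemma 3, every such $Y$ has an image within $2n/N$ of $T(x_0)$. So at least $n$ of the $2n-1$ nodes of $Y_0$ have images within $2n/N$ of $T(x_0)$. For any two choices of $x_0$, these two majorities share a node. □

**Lemma 6 (A node below the cutoff is hidden by slower nodes).** *Fix $c_1>0$. There are $\tau,c,C>0$, depending on $c_1,\gamma,\varepsilon$, such that for large $\rho$ the following holds. For each node $x_0\in[c_1\rho,(1-\varepsilon)\kappa]$ there is a kernel with $|a_{x_0}|\ge e^{c\rho}\|p\|_{L,\Gamma}>0$, supported on $x_0$ and at most $C\rho$ nodes of modulus at most $(1-\tau)x_0$.*

*Proof.* Choose $\beta'$ with $\max\{1,(1-\varepsilon/2)\beta\}<\beta'<\beta$. In this proof $\alpha',\gamma',u,\sigma$ belong to $\beta'$, so $\gamma'<\gamma$. Put $B=\beta'\rho$. Fix $\delta\in(0,1)$ with
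$$3\delta\le\pi-\frac{\pi}{1+\varepsilon/4},\qquad\delta\beta'\le\gamma-\gamma'.$$
Let $\tau>0$ be small, and put $\lambda_0=(1-\tau)B$ and $\theta=\lambda_0/x_0$. For small $\tau$ we have $1+\varepsilon/4\le\theta\le\beta/c_1$ and $(1-2\tau)\beta'>\alpha'$.

*The zeros.* Build a symmetric set $Z$ whose positive part has three pieces.

- On $(\alpha'\rho,B]$, take all $\theta$-grid points. These include $\lambda_0$.
- Beyond $B$, take the points where $\int_B^\lambda\sigma(x/\rho)\,dx$ is a positive integer.
- On $(0,\alpha'\rho]$, take one grid point in each half-open interval between consecutive unit quantiles of $\sigma(x/\rho)$. Such a point exists because $\sigma(x/\rho)\le\rho/x$. Discard the $O(1)$ chosen points below $\theta$.

The set $Z$ is adapted, and its points are at least $1/\rho$ apart. For $\lambda\in Z$, the ratio
$$\frac{|S(\lambda+i)|^2}{|S'(\lambda)|^2}=\prod_{\lambda'\ne\lambda}\big(1+(\lambda-\lambda')^{-2}\big)$$
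therefore lies in $[1,\rho^C]$. Multiply $S$ by a constant so that $h(i)=0$. Then (3) gives
$$\big|\ln|S'(\lambda)|-u(\lambda)\big|\le C\ln(\rho+|\lambda|).\tag{5}$$

*The multiplier.* Let $V$ consist of the points of $Z$ with $(1-2\tau)B<|\lambda|\le B$, other than $\lambda_0$. Its size $n$ satisfies $1\le n\le6\tau\rho$. For $\lambda\in V$ put $\omega_\lambda=\min\{\delta/n,\ \pi/(2|\lambda-\lambda_0|)\}$. For a large constant integer $k$, define
$$G(z)=\cos\big(\delta\sqrt{z^2-B^2}\big)\,\operatorname{sinc}^k\!\Big(\frac{\delta(z-\lambda_0)}k\Big)\prod_{\lambda\in V}\sin\big(\omega_\lambda(z-\lambda)\big).$$
This function is entire and vanishes on $V$. For fixed $\rho$ it is $O(|z|^{-k}e^{3\delta|\operatorname{Im}z|})$.

The $l$-th nearest point of $V$ is at distance at least $l/4$ from $\lambda_0$. At $\lambda_0$ the product of sines therefore has modulus at least $\prod_{l\le n}\delta l/(2\pi n)\ge(\delta/2\pi e)^n$. Hence
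$$|G(\lambda_0)|\ge\tfrac12\exp\big(\delta\sqrt\tau\,\rho-6\tau\rho\ln(2\pi e/\delta)\big)\ge e^{c\rho},$$
once $\tau$ is fixed small enough in terms of $\delta$.

*The kernel.* For $|t|\le1/(2\theta)$, integrate $G(z)e(zt)/S(z)$ around large squares whose vertical sides stay a fixed distance from $Z$. On those sides $|S(x+iy)|\ge|S(x)|\ge c|S(x+i)|$. Together with (3), this gives $1/S=O(|z|^Ce^{-\pi|\operatorname{Im}z|})$ on the squares, for fixed $\rho$. Since $3\delta+\pi/\theta\le\pi$, the integrals tend to zero. Therefore
$$\sum_{\lambda\in Z,\ |\lambda|\le B}\frac{G(\lambda)}{S'(\lambda)}\,e(\lambda t)=-\sum_{\lambda\in Z,\ |\lambda|>B}\frac{G(\lambda)}{S'(\lambda)}\,e(\lambda t).$$

On the right, $u(\lambda)=0$ and the cosine has modulus at most $1$. By (5), that side is at most $\rho^C$ in modulus. On the left, the coefficients have absolute sum at most $\rho^Ce^{\delta B+\gamma'\rho}\le\rho^C\Gamma$. Since $u(\lambda_0)\le0$, the coefficient at $\lambda_0$ has modulus at least $\rho^{-C}e^{c\rho}$.

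The other nonzero terms on the left number at most $C\rho$. They are grid points with $\theta\le|\lambda|\le(1-2\tau)B\le(1-\tau)\lambda_0$, so each is $\theta$ times a node. Replacing $t$ by $t/\theta$ turns the left side into the required kernel. □

**Proof of Theorem 3(ii).** Apply Lemma 5 with $n=\lfloor\rho\min\{\gamma/6,1/10\}\rfloor$. Then $X\ge c_1\rho$ for a constant $c_1>0$. If the constant $c$ in the theorem is small enough, the nodes in $[-X,X]$ have images of diameter $O(\rho/N)$.

By Lemmas 6 and 3, each node $x_0\in(X,(1-\varepsilon)\kappa]$ has its image within $C\rho/N$ of the image of a node of modulus at most $(1-\tau)x_0$. Negative nodes follow because $T$ is odd. A bounded number of such steps reaches $[-X,X]$. So all nodes with $|x|\le(1-\varepsilon)\kappa$ have images within $C\rho/N$ of each other. Apply this to $x$ and $-x$. □

**Proof of Proposition 1.** Constants now depend on $A$ and $\varepsilon$. Apply Lemma 5 with a constant $n\ge\max\{200,\ln(5A)\}$, so that $X\ge2$. As in the previous proof, it suffices to join each node $x_0\in(X,(1-\varepsilon)\rho]$ to $[-X,X]$ in $O(\rho)$ steps, each of which moves the image by $O(1/N)$. Put $\epsilon=1/(20A)$.

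If $x_0\le\epsilon\rho$, the gaps between positive nodes below $x_0$ are at most $\epsilon$. So some node $x'$ has $\epsilon\le x_0-x'\le2\epsilon$. The kernel $e(x_0t)-e(x't)$ has norm at most $2\pi\epsilon+2/\Gamma$, and Lemma 3 puts the two images within $2/N$. At most $\rho$ such steps are needed.

If $x_0>\epsilon\rho$, use Runge's theorem to fix a polynomial $P(z)=\sum_lP_lz^l$ with $P_0=1$ and $|P|\le1/(10A)$ on the arc $\{e(t):|t|\le(1-\varepsilon)/2\}$. For $|t|\le\frac12$,
$$\sum_lP_l\,e(x_0e^{-l/\rho}t)=e(x_0t)\,P\big(e(-x_0t/\rho)\big)+O(1/\rho).$$
For large $\rho$ and $\Gamma$, the left side is a kernel of norm at most $1/(2A)$ with $a_{x_0}=1$. By Lemma 3, $T(x_0)$ is within $2\deg P/N$ of the image of a slower positive node. There are $O(\rho)$ nodes in $(\epsilon\rho,\rho]$, so $O(\rho)$ such steps suffice. □
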